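\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\ee}{\mathbf e}

\begin{document}

\title[Fourier levels on the torus]{The Endpoint Bound for Fixed Fourier Levels of Two-Valued First-Passage Percolation on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider first-passage percolation on $\mathbb Z_n^d$, $d\geq2$, with i.i.d.\ weights that take two positive values. Mati\'c, Radoi\v ci\'c, and Stefanica proved that each fixed Fourier level of the time needed to wind around the torus is $O(n^{1+\zeta-\zeta d})$ for every $\zeta\in(0,1)$, and predicted the same for $\zeta=1$. We prove this prediction: each fixed level is $O(n^{2-d})$. The constant depends on the level and is not explicit. The first level attains this order when the smaller weight has probability less than $1/(2d)$. The main step is a quantitative proof that the environment lying ahead of a typical point of the geodesic is asymptotically singular with respect to the product measure.
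\end{abstract}

\maketitle

\section{Introduction}

\subsection{Definition of the model}
Fix $d\geq2$, $0<a<b$, and $p\in(0,1)$. The edges of the torus $\mathbb Z_n^d$, $n\geq3$, receive independent weights, equal to $a$ with probability $p$ and to $b$ otherwise. We write $\PP$ for this product measure, both on the torus and on $\mathbb Z^d$. The passage time of a path is its total weight.

Let $f=f_n^\tau$ be the least passage time of a closed path that winds once around the torus in the first coordinate direction. A minimizer is a \emph{geodesic}. This is the translation invariant model of \cite{BKS03} whose Fourier levels were studied in \cite{MRS}. Our proofs apply whether or not winding in the other directions is allowed. Constants $c,C$ may depend on $d,a,b,p$, and $\kappa=\lceil b/a\rceil$.

\subsection{Environment derivatives and Fourier levels}
We follow the notation of \cite{MRS}. The maps $\sigma_j^a$ and $\sigma_j^b$ set the weight of the edge $j$ to $a$ and $b$. Put $\partial_jf=f\circ\sigma_j^b-f\circ\sigma_j^a$ and $\partial_S=\prod_{j\in S}\partial_j$. The Fourier levels and the lower sums are
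\[
\Sigma_k(f)=\sum_{|S|=k}\big(\EE[\partial_Sf]\big)^2,\qquad
L_k(f)=\sum_{i=1}^{k-1}(p(1-p))^i\,\Sigma_i(f).
\]
Let $r_j$ be the weight of $j$, normalized to have mean $0$ and variance $1$, and let $r_S=\prod_{j\in S}r_j$. Then $\EE[fr_S]=(p(1-p))^{|S|/2}\EE[\partial_Sf]$. Thus $L_k(f)$ is the part of the variance carried by sets of fewer than $k$ edges.

\subsection{Bound on the lower sum $L_k$}
Theorem 2 of \cite{MRS} bounds $L_k(f)$ by a constant times $n^{1+\zeta-\zeta d}$ for each $\zeta\in(0,1)$. For $k\geq3$ the constant diverges as $\zeta\to1$, and optimizing over $\zeta$ gives $L_k(f)=O(n^{2-d}(\log n)^{k-2})$. It is predicted there that the value $\zeta=1$ is admissible. The companion paper \cite[Theorem 1.1]{MRS2} obtains $\Sigma_1(f)\leq Cn^{2-d}$ and $\Sigma_2(f)\leq Cn^{3-d}$ when $a/(b-a)$ is an integer. We prove the prediction for all levels and all parameters.

\begin{theorem}\label{thm:main}
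For every $k\geq1$ there is a constant $C_k=C_k(d,a,b,p)$ such that, for all $n\geq3$, the passage time on the torus satisfies
\begin{equation}\label{eq:main}
\Sigma_k(f)\leq C_k\,n^{2-d}\qquad\text{and}\qquad L_k(f)\leq C_k\,n^{2-d}.
\end{equation}
If $p<1/(2d)$, then $\Sigma_1(f)\geq cn^{2-d}$ for large $n$. For such $p$, the sum $L_k(f)$ has the exact order $n^{2-d}$ for every fixed $k\geq2$.
\end{theorem}

\subsection{The environment ahead of the geodesic}
Choose a geodesic $\gamma$ uniformly at random. Extend the weights periodically to $\mathbb Z^d$ and lift $\gamma$ to a doubly infinite path, oriented so that $x_1\to+\infty$. Let $y_t$ be its last vertex in $H_t=\{x:x_1=t\}$. Let $\omega^t$ be the environment seen from $y_t$, that is, translated so that $y_t$ becomes the origin. The sequence $(\omega^t)_{t\in\mathbb Z}$ is stationary, and we denote the law of $\omega^0$ by $\mu$.

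Let $\FF_R$ be generated by the edge $\{0,\ee_1\}$ and the edges with both endpoints in $[1,R]\times[-\kappa R,\kappa R]^{d-1}$. Let $\pi_R$ be the density of $\mu$ with respect to $\PP$ on $\FF_R$.

\begin{theorem}\label{thm:singular}
For every $A>0$ there is $R_0=R_0(A,d,a,b,p)$ such that
\[
\mu\big(\pi_R\leq\log^AR\big)\leq\log^{-A}R\qquad\text{whenever }R\geq R_0\text{ and }n\geq R^2.
\]
\end{theorem}

The complementary event has $\PP$-probability at most $\log^{-A}R$. Hence, by looking only ahead of each vertex, one can mark a sparse set that contains most of the geodesic.

\subsection{A conjecture about the dependence on $k$}
Our proof gives no explicit value of $C_k$. It therefore yields no new bound on the full variance, and it does not replace the estimate of \cite{MRS} when $k$ grows with $n$. We also do not treat point-to-point passage times. We leave the following open.

\begin{conjecture}
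There is $C=C(d,a,b,p)$ such that $L_k(f)\leq Ck^Cn^{2-d}$ for all $k$ and $n$.
\end{conjecture}

\subsection{Methods used in proofs and overview of literature}
The logarithms that Theorem \ref{thm:main} removes come from hypercontractivity. They are those of the level-$k$ inequalities, see \cite[Section 9.5]{OD}. To remove them, we insert the indicator of the marked set into the Fourier coefficients. This indicator is predictable when the edges are revealed from right to left, so a martingale inequality turns sparsity into a gain. The idea is inspired by the revealment theorem of Schramm and Steif \cite{SS}, although we have no algorithm that determines $f$.

Theorem \ref{thm:singular} is proved by contradiction. If it fails, the usual pigeonholing of entropy over scales gives a long range on which the geodesic sees an almost fresh environment. There the centered point-to-hyperplane time has asymptotically non-positive mean. Joining independent pieces forces its fluctuations to be nearly diffusive. The Harris and BK inequalities then produce a path that is too fast. The restart procedure used to join the pieces was suggested by the extinction of critical branching Brownian motion with absorption \cite{Kesten}. Proposition \ref{prop:rare} is a standard greedy lattice animal estimate \cite{CGGK}. Related bounds for the weights along a geodesic appear in \cite{DHJLS}.

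The environment seen from a geodesic has been identified in exponential last-passage percolation \cite{MSZ}. Singularity results are known for Liouville quantum gravity \cite{BBG} and for the directed landscape \cite{TS}. Noise sensitivity, which concerns the share of variance in the low levels, is studied for planar models in \cite{DE} and \cite{AHT}. The variance bound $O(n/\log n)$ is due to Benjamini, Kalai, and Schramm \cite{BKS03}. It was recently improved by a power of $n$ for rotationally invariant models \cite{BSS,AB}. We use no solvability, planarity, or assumption on the limit shape.

\section{Geodesics on the torus}

\subsection{Classical inequalities}
Let $T(x,y)$ be the passage time in $\mathbb Z^d$, and let $\nu=\lim\EE[T(0,m\ee_1)]/m$. Subadditivity and symmetry give $\EE[T(0,y)]\geq\nu y_1$. We will use the following results.

\begin{enumerate}
\item[(I1)] \cite{Alexander} For $m\geq2$, $\EE[T(0,m\ee_1)]\leq\nu m+C\sqrt m\log m$.
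\item[(I2)] \cite{Talagrand} Let $F$ be the least passage time in a family of self-avoiding paths, each using at most $m$ edges of a set $E$. Given the weights outside $E$, the function $F$ is concave and $\sqrt m$-Lipschitz. Hence it differs from its conditional mean by more than $s$ with probability at most $Ce^{-cs^2/m}$.
\item[(I3)] \cite{Harris,BK} For decreasing events $E,E'$ depending on finitely many edges, $\PP(E\circ E')\leq\PP(E)\PP(E')\leq\PP(E\cap E')$. Here $\circ$ denotes disjoint occurrence.
\item[(I4)] \cite[Chapter 10]{OD} A polynomial $Y$ of degree at most $k$ in the $r_j$ satisfies $\|Y\|_q\leq(Cq)^{k/2}\|Y\|_2$ for $q\geq2$.
\item[(I5)] \cite{Burkholder} Martingale differences $\Delta_i$ with values in a Hilbert space satisfy $\|\sum\Delta_i\|_q\leq q\,\|(\sum|\Delta_i|^2)^{1/2}\|_q$ for $q\geq2$.
\end{enumerate}

\subsection{Excess of a path}
The \emph{excess} of a path from $x$ to $y$ is its passage time minus $\nu(y_1-x_1)$. Let $X_t$ be the least excess of a path from $0$ to $H_t$ whose inner vertices satisfy $0<x_1<t$. An optimal path has at most $\kappa t$ edges, so $X_t$ is $\FF_t$-measurable. We write $X_t(z)$ for the same quantity in the environment seen from $z$. An event is \emph{overwhelmingly likely in $m$} if it fails with probability $O(m^{-s})$ for every $s$.

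\begin{proposition}\label{prop:basic}
We have $\nu>a$ and $\EE[f]\leq\nu n+C\sqrt n\log n$. The following events are overwhelmingly likely in $m$.
\begin{enumerate}
\item[(a)] Every path from $0$ with at most $m$ edges has excess at least $-\sqrt m\log m$.
\item[(b)] $X_s\leq\sqrt m\log^2m$ for all $s\leq m$.
\end{enumerate}
\end{proposition}

\begin{proof}
A self-avoiding path from $0$ to $m\ee_1$ with time at most $(a+\varepsilon)m$ has at most $C\varepsilon m$ steps other than $\ee_1$, and at most $C\varepsilon m$ edges of weight $b$. For small $\varepsilon$, a union bound shows that such a path exists with exponentially small probability. Thus $\nu>a$.

To bound $\EE[f]$, split the segment from $0$ to $n\ee_1$ into boundedly many segments of length at most $n/(3\kappa)$. The passage time across each has the same law in the periodic environment as under $\PP$, and (I1) applies.

Part (a) follows from (I2) and a union bound over endpoints. For (b), let $k=\lceil\sqrt m\log^{3/2}m\rceil$. If $s\leq k$, use the straight path. Otherwise, by (I1) and (I2), we may assume that an optimal path from $k\ee_1$ to $s\ee_1$ has excess at most $C\sqrt m\log m$. If it visited $H_0$, then (a), applied at all possible points of the visit, would make its excess at least $\nu k-C\sqrt m\log m$. So it avoids $H_0$. Stop it on reaching $H_s$ and precede it by the segment from $0$ to $k\ee_1$.
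\end{proof}

\subsection{Rare events along the geodesic}
The geodesic has at most $\kappa n$ edges. Two visits to one vertex of the torus are at least $n$ steps apart, since a shorter loop could be erased. Hence each vertex is visited at most $\kappa$ times. For a random variable $Y\geq0$, let $Y(z)$ be its value in the environment seen from $z$, and put
\[
\langle Y\rangle=\frac1n\,\EE\Big[\sum_{z\in\gamma}Y(z)\Big],
\]
where the sum is over the vertices of the torus visited by $\gamma$. Note that $\mu(E)\leq\langle1_E\rangle$.

\begin{proposition}\label{prop:rare}
If an event $E$ and a random variable $Y$ each depend on at most $m$ edges of the torus, located anywhere, then
\[
\langle1_E\rangle\leq Cm^2\,\PP(E)^{1/d},\qquad
\langle Y^2\rangle\leq C\|Y\|_q^2\quad\text{for }q\geq d(3+2\log m).
\]
\end{proposition}

\begin{proof}
Let $\delta=\PP(E)$, and mark $z$ if $E$ occurs as seen from $z$. Color the vertices with $m^2$ colors so that marks of the same color depend on disjoint sets of edges. It suffices to show that the expected number of marks of one color on $\gamma$ is at most $Cn\delta^{1/d}$.

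If $n\delta^{1/d}\leq1$, the expected number in the whole torus is at most $n^d\delta\leq n\delta^{1/d}$. Otherwise, partition the torus into boxes with sides between $s=\lfloor\delta^{-1/d}\rfloor$ and $2s$. The geodesic meets a connected set of at most $Cn/s$ boxes. There are at most $e^{Cn/s}$ such sets, and the number $V$ of marks in any one of them satisfies $\EE[e^V]\leq e^{Cn/s}$. By Jensen's inequality the expected maximum of $V$ is at most $Cn/s$.

For $s\geq e$, the first inequality gives $\langle1_{|Y|>s\|Y\|_q}\rangle\leq Cm^2s^{-q/d}\leq Cs^{-3}$. Since $\langle1\rangle\leq\kappa$, integration gives the second.
\end{proof}

Define $Z_0=0$ and let $Z_s-Z_t$, for $s>t$, be the excess of the lifted geodesic between $y_t$ and $y_s$. Stopping this section at its first visit to $H_s$ shows that
\begin{equation}\label{eq:XZ}
X_{s-t}(\omega^t)\leq Z_s-Z_t.
\end{equation}
The \emph{excursion at $t$} is the section between the first and the last visit to $H_t$.

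\begin{proposition}\label{prop:osc}
Let $2\leq m\leq n/3$. Then
\begin{equation}\label{eq:osc}
\EE\Big[\max_{0\leq s,t\leq m}|Z_s-Z_t|\Big]\leq Cm^{2/3}.
\end{equation}
The expected number of vertices in one period of $\gamma$ that lie on an excursion with more than $m$ vertices is at most $Cnm^{-1/3}$.
\end{proposition}

\begin{proof}
Call $z$ bad if the event of Proposition \ref{prop:basic}(a) fails at $z$. Let $V$ count the visits to bad vertices in one period. Proposition \ref{prop:rare} gives $\EE[V]\leq Cn/m^2$.

Suppose that $J$ periods are cut into $O(Jn/m)$ sections. Subdivide these into $O(Jn/m)$ pieces of at most $m$ edges. A piece has excess at least $-\sqrt m\log m$ if its first vertex is not bad, and at least $-bm$ in any case. The total excess is $J(f-\nu n)$. Therefore the absolute values of the excesses of the sections sum to at most $J\Delta$, where
\[
\Delta=f-\nu n+Cnm^{-1/2}\log m+2bmV,\qquad\EE[\Delta]\leq Cnm^{-1/3}.
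\]
For \eqref{eq:osc}, take $J=m$, cut at a maximum and a minimum of $Z$ in each of the $n$ intervals $[im,(i+1)m]$, and use stationarity.

For the second claim, consider the long excursions contained in $J$ periods. As with any finite family of intervals, a disjoint subfamily covers at least a third of their union. It has $O(Jn/m)$ members, and the excess of each is at least $a$ times its number of edges. So the union has at most $CJ\Delta$ vertices. Let $J\to\infty$.
\end{proof}

\section{Singularity of the environment ahead of the geodesic}

Throughout this section we assume that Theorem \ref{thm:singular} fails for some $A$. Then there are arbitrarily large $R_*$, and $n\geq R_*^2$, for which
\[
B_0=\{\pi_{R_*}\leq\log^AR_*\}\quad\text{satisfies}\quad\mu(B_0)>\log^{-A}R_*.
\]
Constants may now depend on $A$. A \emph{scale} is a power of $2$. We put $D=2d^2+d+3$.

\subsection{Choice of a range of scales}
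For an event $B$ with $\eta=\mu(B)>0$, let
\[
w_\ell(t)=\frac1\ell\,\#\{s\in(t,t+\ell]:\omega^s\in B\},\qquad
\phi_B(\ell)=-\frac1\eta\,\EE[w_\ell(0)\log w_\ell(0)].
\]
Jensen's inequality gives $0\leq\phi_B\leq\log(1/\eta)$. For scales $\ell'\leq\ell''$ and an independent uniform integer $i\in[0,\ell''/\ell')$, we have
\begin{equation}\label{eq:phi}
\phi_B(\ell'')-\phi_B(\ell')=\frac1\eta\,\EE\Big[w_{\ell'}(i\ell')\log\frac{w_{\ell'}(i\ell')}{w_{\ell''}(0)}\Big]\geq0.
\end{equation}

\begin{proposition}\label{prop:range}
For each integer $\lambda\geq100D$ there is $K\leq\lambda^C$ with the following property. For arbitrarily large scales $\rho$, with $R=\rho^\lambda$, there are $n\geq R^2$, an event $B$, and a probability measure $P'$ such that, with $Q=\mu(\,\cdot\mid B)$:
\begin{enumerate}
\item[(a)] $\eta=\mu(B)\geq(\log\rho)^{-3A}$.
\item[(b)] $dP'/d\PP$ is $\FF_\rho$-measurable and at most $\rho^{D-2}$, and $Q\leq KP'$ on $\FF_R$.
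\item[(c)] Let $\Psi(\ell)$ be $\phi_B(\ell)$ plus the relative entropy of $Q$ with respect to $P'$ on $\FF_\ell$. Then $\Psi$ is nondecreasing along scales, and $\Psi(R)-\Psi(\rho)\leq C\log\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Q_0=\mu(\,\cdot\mid B_0)$, and let $q_\ell$ be its density with respect to $\PP$ on $\FF_\ell$. For $\ell\leq R_*$ we have $q_\ell\leq\log^{2A}R_*$. So the nondecreasing function $\EE_{Q_0}[\log q_\ell]+\phi_{B_0}(\ell)$ takes values in $[0,3A\log\log R_*]$. At least $\log\log R_*/(3\log\lambda)$ consecutive ranges $[\rho,\rho^\lambda]$ fit between $\exp\sqrt{\log R_*}$ and $R_*$. On one of them, this function increases by at most $9A\log\lambda$.

Since $\EE_{Q_0}[q_\rho/q_R]\leq1$, it follows that $\EE_{Q_0}[\log^+(q_R/q_\rho)]\leq9A\log\lambda+1$. Hence $Q_0(q_R\leq Kq_\rho/2)\geq3/4$ for a suitable $K\leq\lambda^C$. By Proposition \ref{prop:rare},
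\[
Q_0(q_\rho>\rho^{D-3})\leq C\rho^{-1}\log^AR_*\to0.
\]
Let $B=B_0\cap\{q_R\leq Kq_\rho/2\}\cap\{q_\rho\leq\rho^{D-3}\}$, and let $P'$ have density proportional to $q_\rho1_{q_\rho\leq\rho^{D-3}}$. Then $Q_0(B)\geq1/2$, which gives (a) and (b).

The entropy in (c) is at most $\log K$. If $w^0\geq w$ denotes the averages for $B_0$, then
\[
\log\frac{w_\rho}{w_R}\leq\log^+\frac{w^0_\rho}{w^0_R}+\log\frac{w^0_R}{w_R}.
\]
Inserting this in \eqref{eq:phi} and using $x\log^+(y/x)\leq y$, we obtain
$\phi_B(R)-\phi_B(\rho)\leq2(\phi_{B_0}(R)-\phi_{B_0}(\rho)+2)$.
\end{proof}

All limits below are taken along sequences of such data with $\rho\to\infty$. We pass to subsequences freely.

Let $Q^{\ell}$ agree with $Q$ on $\FF_\ell$ and give independent $\PP$-weights to all other edges. Suppose that $\ell'\leq\ell\leq\ell''$ are scales in $[\rho,R]$, that $\ell'=o(\ell)$, and that $\Psi(\ell'')-\Psi(\ell')\to0$. Then
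\begin{gather}
\|Q-Q^{\ell'}\|_{\mathrm{TV}}\to0\quad\text{on }\FF_{\ell''},\label{eq:fresh}\\
\sup_{|t|\leq\ell''/4}\EE|w_\ell(t)-w_\ell(0)|=o(\eta).\label{eq:spread}
\end{gather}
Indeed, \eqref{eq:fresh} follows from the chain rule for entropy and Pinsker's inequality. Pinsker's inequality and Cauchy--Schwarz, applied to \eqref{eq:phi}, give $\EE|w_{\ell'}(i\ell')-w_{\ell''}(0)|=o(\eta)$. By stationarity and the triangle inequality, $\EE|w_{\ell'}(t)-w_{\ell'}(0)|=o(\eta)$ uniformly over multiples $t$ of $\ell'$ with $|t|\leq\ell''/2$. Averaging gives the same for $w_\ell$. A further shift by less than $\ell'$ changes $w_\ell$ by at most $2\eta\ell'/\ell$ in $L^1$.

\subsection{Gains and regular sequences}
Put $N=\rho^D$ and $M=2^{\lfloor(\log\rho)^{1/3}\rfloor}$. Then $M=\rho^{o(1)}$, and $M$ grows faster than every power of $1/\eta$. For $L\geq N$, the \emph{gain} $G_L$ is the negative part of the $N$-th smallest of $X_1,\dots,X_L$. Let
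\[
g(L)=1+\EE_{P'}[G_L].
\]
This function is nondecreasing. Propositions \ref{prop:basic}(a) and \ref{prop:range}(b) give
\begin{equation}\label{eq:gupper}
g(L)\leq C\sqrt L\log L.
\end{equation}
Given scales $\ell<L$, let $Y_\tau$ be the $N$-th smallest of the values $X_s$ with $|s-\tau|<\ell$, and put
\[
u=g(L),\qquad G^*=\max_{j\geq0,\ 2^jL\leq R}\ \frac{G_{2^jL}}{2^{0.95j}u}.
\]

\begin{definition}
A sequence of data from Proposition \ref{prop:range}, together with scales $\ell,L$ and probability measures $P^\circ$, is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $N\rho\leq\ell=o(L)$, $L\leq R^{1/4}$, and $g(2^jL)\leq2^{0.9j}u$ whenever $L\leq2^jL\leq R$.
\item[(R2)] $\sup_{|t|\leq M^2L}\EE|w_\ell(t)-w_\ell(0)|=o(\eta)$.
\item[(R3)] $dP^\circ/dP'$ is $\FF_\ell$-measurable and bounded by a constant $K^\circ$. For each fixed $m$, the L\'evy--Prokhorov distance between the laws of $Y_\tau/u$ under $Q$ and $P^\circ$ tends to $0$, uniformly in $\tau\in[2\ell,mL]$.
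\item[(R4)] Under $Q$, the variable $G^*$ is tight and its limit laws have finite mean.
\end{enumerate}
\end{definition}

The next proposition uses the optimality of $\gamma$, through \eqref{eq:osc}.

\begin{proposition}\label{prop:mean}
Consider a regular sequence and fix $m$. Let $\tau\in[2\ell,mL]$ be deterministic, or random and independent of the environment. Then $Y_\tau/u$ is tight under $P^\circ$, and each limit $\xi$ is integrable with $\EE[\xi]\leq0$.
\end{proposition}

\begin{proof}
By (R3) we may work under $Q$. Take $\tau$ deterministic for now; all estimates will be uniform in $\tau$. Let $I_i=(i\tau,i\tau+\ell]$. Choose $t_i$ uniformly from $\{t\in I_i:\omega^t\in B\}$ when this set is not empty, independently for different $i$. Let $\hat\EE$ be expectation weighted by $w_\ell(0)/\eta$. Under this weighting $\omega^{t_0}$ has law $Q$. By (R2), the weighted measure changes by $o(1)$ in total variation when the indices are shifted by at most $M$.

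Fix $\alpha,\alpha'>0$. Call $i$ \emph{good} if $t_i$ exists, $G^*(\omega^{t_i})\leq\alpha$, and at least $N$ times $s\in I_i$ satisfy $Z_s\leq Z_{t_i}$. For $i=0$, the last condition fails with weighted probability at most $N/(\eta\ell)=o(1)$. Let $i<i'$ be good, with $I_i\cup I_{i'}\subseteq[0,R]$. Applying \eqref{eq:XZ} to the $N$ times in $I_{i'}$ gives
\begin{equation}\label{eq:drop}
Z_{t_{i'}}-Z_{t_i}\geq-4m\alpha u\,(i'-i)^{0.95}.
\end{equation}
If $i'=i+1$, it also gives $Z_{t_{i'}}-Z_{t_i}\geq Y_\tau(\omega^{t_i})$.

Let $V_k$ be the increment of $Z_{t_i}$ from the first to the last good index in $[kM,(k+1)M)$, or $0$ if there is none. Put $J=\lfloor R/(M\tau)\rfloor$. Apply \eqref{eq:drop} between successive groups with $V_k>0$. By concavity,
\[
\sum_{0\leq k<J}V_k^+\leq\max_{0\leq s,t\leq R}|Z_s-Z_t|+4m\alpha uJM^{0.95}.
\]
Stationarity and \eqref{eq:osc} now yield
\begin{equation}\label{eq:V}
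\hat\EE[V_0^+]\leq\frac{\EE[V_0^+]}\eta\leq\frac{CmuM}\eta\big(R^{-1/12}+\alpha M^{-0.05}\big)=o(uM).
\end{equation}

Consider the variables
\[
U_i=\min\{Y_\tau(\omega^{t_i})/u,\alpha'\}\,1_{i\text{ and }i+1\text{ good}}-8m\alpha\,1_{i\text{ not good}}.
\]
They are uniformly bounded, because $Y_\tau/u\geq-4mG^*$. A gap of length $k\geq2$ between good indices contains $k-1\geq k^{0.95}/2$ indices that are not good. So \eqref{eq:drop} gives $U_0+\dots+U_{M-2}\leq V_0/u$. Since $\hat\EE[U_i]=\hat\EE[U_0]+o(1)$, the bound \eqref{eq:V} implies $\hat\EE[U_0]\leq o(1)$. This remains true after averaging over $\tau$.

Let $(\xi,\Gamma_0,\Gamma_1)$ be a joint limit, in the extended reals, of $Y_\tau(\omega^{t_0})/u$, $G^*(\omega^{t_0})$, and $G^*(\omega^{t_1})$. The variables $\Gamma_0,\Gamma_1$ have the same integrable law, and $\xi\geq-4m\Gamma_0$. If $\alpha$ is not an atom of $\Gamma_0$, then
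\[
\EE\big[\min\{\xi,\alpha'\}\,1_{\Gamma_0,\Gamma_1\leq\alpha}\big]\leq8m\alpha\,\PP(\Gamma_0>\alpha).
\]
Let $\alpha\to\infty$, and then $\alpha'\to\infty$.
\end{proof}

\subsection{Restarting the optimal path}

\begin{proposition}\label{prop:restart}
Consider a regular sequence. Let the environment have law $P'$ and let $t_0\geq\rho$, or let it have law $P^\circ$ and let $t_0\geq\ell$. Let $v$ be determined by the edges in $\{x_1\leq t_0\}$. Fix $t_1$, and call $t\in[t_0,t_1]$ \emph{low} if $X_t\leq v$.

There is a randomized search which, if it succeeds, selects a low time $t$ and a vertex $z\in H_{t+1}$ such that
\begin{equation}\label{eq:restart}
X_{t+1+s}\leq v-(\nu-a)+X_s(z)\qquad\text{for all }s\geq1.
\end{equation}
It can be arranged to have either one of the following properties.
\begin{enumerate}
\item[(a)] Given success and the history up to $t$, the environment ahead of $z$ has law $P'$. The probability that there are $N/2$ low times and the search fails is $o(1)$.
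\item[(b)] This conditional law is $P^\circ$. For fixed $k$, the probability that the search fails although there are $k$ intervals, more than $2\ell$ apart and each containing $N$ low times, is at most $(1-1/K^\circ)^k+o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Reveal the environment from left to right. At a low time $t$, let $y$ be the endpoint of an optimal path for $X_t$, and let $z=y+\ee_1$. If the edge $\{y,z\}$ has weight $a$, accept $z$ with probability $\rho^{2-D}\,dP'/d\PP$, evaluated in the environment seen from $z$. After a rejection, resume at the first low time that is at least $t+\rho+1$.

Each test reads only fresh edges. It therefore succeeds with conditional probability $p\rho^{2-D}$, and a success produces the law $P'$. Concatenation gives \eqref{eq:restart}. With $N/2$ low times there is room for $cN/\rho$ tests, and that many consecutive rejections have probability at most $e^{-c\rho}$. This proves (a).

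For (b), subject each accepted $z$ to a second test, passed with probability $(dP^\circ/dP')/K^\circ$. If it is rejected, resume from $t+\ell+1$. Second tests succeed with conditional probability $1/K^\circ$ and produce the law $P^\circ$. Outside an event of probability $ke^{-c\rho}$, an unsuccessful search starts its $i$-th second test by the end of the $i$-th interval, for every $i\leq k$.
\end{proof}

\begin{proposition}\label{prop:nondeg}
For every regular sequence there is a fixed $m$ such that, for $\tau$ uniform in $[2\ell,mL]$, the variable $Y_\tau/u$ does not tend to $0$ in $P^\circ$-probability.
\end{proposition}

\begin{proof}
Assume the contrary, and let $\varepsilon\to0$ slowly enough. For each fixed $i\geq1$, with $P^\circ$-probability $1-o(1)$ the interval $[iL,(i+1)L]$ contains $N$ times with $X_t\leq\varepsilon u$. So search (a) on this interval, at level $\varepsilon u$, succeeds with probability $1-o(1)$.

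Search on $[L,2L]$. The new environment has law $P'\geq P^\circ/K^\circ$, so our assumption applies to it with probability bounded below. By \eqref{eq:restart}, $Y_\tau\leq-(\nu-a)+o(u)$ with probability bounded below, for $\tau$ uniform in $[4L,5L]$. Hence $u\to\infty$.

Suppose next that $P'(G_L\geq cu)\geq c$ along a subsequence. Follow the first search by a second one in the new environment, on $[\rho,L]$ and at level $-cu$. It succeeds with probability at least $c-o(1)$. As before, $Y_\tau\leq-cu+o(u)$ with probability bounded below, contrary to our assumption. Hence $G_L/u\to0$ in $P'$-probability.

Finally, fix $k$ and search on each interval $[3iL,(3i+1)L]$, $1\leq i\leq k$. Let $G^{(i)}$ be the value of $G_L$ seen from the selected vertex, or $0$ on failure. It is determined before the next search begins, and $G^{(i)}/u\to0$ in probability. Decomposing according to the first $i$ with $G^{(i)}>s$, we get
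\[
P^\circ\big(\max_iG^{(i)}>s\big)\geq(k-o(1))\,P'(G_L>s)\qquad\text{uniformly in }s\geq u/2.
\]
Integrate over $s\geq u/2$. Since $\EE_{P'}[G_L]=u-1$ and $G_{(3k+3)L}\geq\max_iG^{(i)}-\varepsilon u$, we obtain $\EE_{P^\circ}[G_{(3k+3)L}]\geq(k/2-o(1))u$. By (R1) the left side is at most $K^\circ(6k+6)^{0.9}u$. This is impossible for large $k$.
\end{proof}

\subsection{Growth of the gain}

\begin{proposition}\label{prop:growth}
Fix $\lambda$. For data from Proposition \ref{prop:range} with $\rho$ large enough,
\begin{equation}\label{eq:glower}
g(L)\geq\rho^{-3D}\sqrt L\qquad\text{for all scales }L\in[\rho^{D+2},R^{1/4}].
\end{equation}
\end{proposition}

\begin{proof}
Let $\beta=\frac12-\frac1\lambda$. Call a scale $L$ in this range \emph{quiet} if $\Psi(M^3L)-\Psi(L/M^2)\leq1/\log M$. By Proposition \ref{prop:range}(c), all but $O(\log^2M)=o(\log\rho)$ scales are quiet. We claim that, for large $\rho$, every quiet $L$ admits a scale $L'\in(L,R]$ such that
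\begin{equation}\label{eq:step}
\frac{g(L')}{g(L)}\geq\Big(\frac{L'}L\Big)^{0.9},\qquad\text{or}\qquad L'\leq\rho L\ \text{ and }\ \frac{g(L')}{g(L)}\geq\Big(\frac{L'}L\Big)^{\beta}.
\end{equation}

Otherwise, take a sequence of counterexamples, and put $\ell=L/M$ and $P^\circ=Q^{L/M^2}$. This sequence is regular. Indeed, (R1) holds since \eqref{eq:step} fails, while (R2) and (R3) follow from \eqref{eq:spread} and \eqref{eq:fresh}, with $K^\circ=K$. Also $\EE_Q[G^*]\leq K\sum_j2^{-0.05j}$, which gives (R4). By Propositions \ref{prop:mean} and \ref{prop:nondeg}, for some $m$ and uniform $\tau\in[2\ell,mL]$, the variable $Y_\tau/u$ has a limit $\xi\not\equiv0$ with $\EE[\xi]\leq0$.

Fix $\varepsilon>0$, and let $v(\tau)$ be $Y_\tau$ rounded up to a multiple of $\varepsilon u$. Run search (b) on $[\tau+\ell,(m+1)L]$ at level $v(\tau)$. It succeeds with probability $1-o(1)$. To see this, fix $k$ and a residue class of $\tau$ modulo $5\ell$. For each value of $v$, all but $k$ of the members with this value are followed by $k$ further members with the same value. These supply the $k$ intervals in Proposition \ref{prop:restart}(b). The exceptions are negligible, because $v/u$ is tight and the size of the class tends to infinity.

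After a success the new environment has law $P^\circ$, and we repeat the procedure with an independent $\tau$. After $j$ rounds with levels $v_1,\dots,v_j$, the inequality \eqref{eq:restart} gives $G_{j(m+2)L}\geq-(v_1+\dots+v_j)$. Let $\rho\to\infty$ and then $\varepsilon\to0$. Since \eqref{eq:step} fails, independent copies $\xi_i$ of $\xi$ satisfy
\[
\EE\big[(\xi_1+\dots+\xi_j)^-\big]\leq K\,(2j(m+2))^\beta.
\]
The left side is at least $c\sqrt j$, with $c>0$ depending on $\xi$. This follows from Jensen's inequality if $\EE[\xi]<0$, and from the Marcinkiewicz--Zygmund inequality if $\EE[\xi]=0$. As $\beta<1/2$, the claim is proved.

Start from $L=\rho^{D+2}$. Move to $L'$ if $L$ is quiet and to $2L$ otherwise, until $R^{1/4}$ is exceeded. Every visited scale satisfies
\[
g(L)\geq(L\rho^{-D-2})^\beta\rho^{-o(1)}\geq\rho^{-D}\sqrt L.
\]
By \eqref{eq:gupper}, no move has ratio greater than $\rho^{3D}$. The monotonicity of $g$ gives \eqref{eq:glower}.
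\end{proof}

\subsection{Passage to the product measure}
The gains in \eqref{eq:glower} are so large that the edges near the origin, whose law we do not control, become irrelevant.

\begin{proposition}\label{prop:product}
There are sequences of integers $t_*\to\infty$ and of numbers $u\to\infty$ such that, under $\PP$ and for each fixed $k\geq1$, the variable $X_{kt_*}/u$ converges in law to an integrable $\xi^{(k)}$ with mean $0$. Moreover, $\xi^{(1)}\not\equiv0$.
\end{proposition}

\begin{proof}
Let $\lambda\to\infty$. For each $\lambda$ choose $\rho$ so large that \eqref{eq:glower} holds and $K+\lambda\leq\log\rho$. By Proposition \ref{prop:range}(c), there is a scale $\ell'\in[R^{1/8},R^{1/5}]$ such that, with $\ell''=\rho^{16D}\ell'$,
\[
\Psi(\ell'')-\Psi(\ell')\leq C\lambda^{-1}\log\lambda\to0.
\]
Put $\ell=\rho\ell'$, and let $L$ maximize $g(L)L^{-0.9}$ over the scales in $[\rho^{7D}\ell',R]$. By \eqref{eq:gupper} and \eqref{eq:glower},
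\[
L\leq\rho^{15D}\ell',\qquad u=g(L)\geq\rho\sqrt\ell,\qquad N=o(u).
\]
Thus (R1) holds, and (R2) follows from \eqref{eq:spread}.

We claim that there are variables $F_t$, not depending on the edges of $\FF_{\ell'}$, such that the event
\begin{equation}\label{eq:near}
\max_{t\leq\ell''}|X_t-F_t|\leq\sqrt{\ell'}\log^2\ell'=o(u)
\end{equation}
is overwhelmingly likely in $\ell'$. For $t\leq\ell'$ take $F_t=0$ and use Proposition \ref{prop:basic}. For $t>\ell'$, let $z$ be the last visit to $H_{\ell'}$ of an optimal path for $X_t$. Compare with paths that begin with the segment from $0$ to $\ell'\ee_1$. The passage time up to $z$ is at most
\[
b\ell'+X_{t-\ell'}(\ell'\ee_1)-X_{t-\ell'}(z).
\]
Since $\ell''\leq(\ell')^{3/2}$, (I2) and a union bound over $z$ show that this is overwhelmingly likely to be at most $2b\ell'$. In that case $X_t$ equals the minimum over paths that use at most $2\kappa\ell'$ edges of $\FF_{\ell'}$. Let $F_t$ be the conditional mean of this minimum given the other edges. Another application of (I2) proves the claim.

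The measures $P'$ and $Q^{\ell'}$ have $\FF_{\ell'}$-measurable densities bounded by $K\rho^D\leq\ell'$. So \eqref{eq:near} holds under them as well, and the law of $(F_t)$ is unchanged. Together with \eqref{eq:fresh}, this shows that the processes $(X_t/u)_{t\leq\ell''}$ under $\PP$, $P'$, and $Q$ can be coupled to differ by $o(1)$ in probability, uniformly in $t$.

This gives (R3) with $P^\circ=P'$. It also gives (R4). The terms of $G^*$ with $2^j\leq\rho$ may be estimated under $P'$, where their sum has bounded mean. The remaining terms have total $Q$-mean at most $CK\rho^{-0.05}\to0$. So the sequence is regular.

Propositions \ref{prop:nondeg} and \ref{prop:mean} now provide deterministic $\tau\in[2\ell,mL]$ for which $Y_\tau/u$ has a nonzero limit with non-positive mean. Put $t_*=\tau+\ell$. Extending optimal paths by means of Proposition \ref{prop:basic}(b), we get $X_{t_*}\leq Y_\tau+o(u)$ with $\PP$-probability $1-o(1)$. On the other hand, $X_{t+s}\leq X_t+bs$ implies $X_t^-\leq G_{t+N}+bN$. Finally, $X_{jt}$ is bounded above by a sum of $j$ independent copies of $X_t$.

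By (R1) and these three facts, the limits $\xi^{(k)}$ exist along a subsequence and satisfy
\[
\EE[\xi^{(k)}]\leq0,\qquad\EE[(\xi^{(k)})^-]\leq C(mk)^{0.9},\qquad\PP(\xi^{(1)}<0)>0.
\]
Also $j\,\EE[\xi^{(k)}]\geq\EE[\xi^{(jk)}]\geq-C(mjk)^{0.9}$ for every $j$. Hence $\EE[\xi^{(k)}]=0$.
\end{proof}

\subsection{Two competing paths}
Proposition \ref{prop:product} says that optimizing one slab at a time loses nothing in the limit. We now show that this is impossible when $d\geq2$.

\begin{proof}[Proof of Theorem \ref{thm:singular}]
We work under $\PP$. A \emph{crossing} is a path from $H_{it_*}$ to $H_{(i+1)t_*}$ with inner vertices strictly between these hyperplanes. Its \emph{displacement} is the change in the second coordinate. Write $X=X_{t_*}$. Let $X^\uparrow$ and $X^\downarrow$ be the least excesses of crossings from $0$ with non-negative and with non-positive displacement. Then $X=\min\{X^\uparrow,X^\downarrow\}$.

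The variable $\xi^{(1)}$ takes both signs. By reflection symmetry there is a constant $c\in(0,1)$, fixed for the rest of the proof, such that eventually
\[
\PP(X^\uparrow\leq-cu)\geq c,\qquad\PP\big(X^\downarrow=X\in(0,u/c]\big)\geq c.
\]
We may assume that $(X^\downarrow-X)/u$ converges in law on $[0,\infty]$. Let $\varepsilon\to0$ so slowly that $\PP(X^\downarrow-X\leq\varepsilon u)$ tends to the mass of the limit at $0$. Then fix $\delta\in(0,c)$, with $1/\delta$ an integer, such that eventually
\begin{equation}\label{eq:tie}
\PP(\varepsilon u<X^\downarrow-X\leq\delta u)\leq c^2/4.
\end{equation}

Call a crossing \emph{cheap} if its excess is at most $u/\delta$. Put $\theta=c^2\delta^2/8$. Let $W$ be the largest integer such that, with probability at least $\theta$, some cheap crossing from $0$ has displacement at least $W$. We have $W\geq1$, since the endpoint of a crossing can be moved by $\ee_2$ at a cost of at most $2b$.

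Let $z,z'\in H_0$ satisfy $z_2'-z_2\geq3W$. Suppose that cheap crossings from $z$ and $z'$ meet. Exchanging their final sections preserves the sum of the excesses, so one of the two new crossings is cheap. Thus one endpoint is reached by cheap crossings from both $z$ and $z'$. Either the first has displacement greater than $W$, or the second has displacement less than $-W$. Hence a meeting has probability at most $2\theta$.

Consider the decreasing events
\[
E'=\{X^\uparrow(z')\leq-cu\},\quad
E_i=\{X^\downarrow(z)\leq(i+1)\delta u\},\quad
\tilde E_i=E_i\cap\{X(z)\leq i\delta u\},
\]
for $0\leq i<\delta^{-2}$. They are witnessed by cheap crossings. So (I3) gives
\[
\PP(E_i\cap E')\geq\PP(E_i)\PP(E'),\qquad
\PP(\tilde E_i\cap E')\leq\PP(\tilde E_i)\PP(E')+2\theta.
\]
The sets $E_i\setminus\tilde E_i$ are disjoint. Their union has probability at least $c$, and on it $X(z)>0$ and $X^\downarrow(z)-X(z)\leq\delta u$. Subtracting, summing over $i$, and using \eqref{eq:tie}, we obtain
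\begin{equation}\label{eq:race}
\PP\big(X(z)>0,\ X^\downarrow(z)\leq X(z)+\varepsilon u,\ X^\uparrow(z')\leq-cu\big)\geq c^2/2.
\end{equation}

Define a \emph{greedy path} from $0$ through $k+3$ slabs. In each of the first three it takes an optimal crossing from its current position. Suppose that its second coordinate is then non-positive; otherwise everything below is reflected. In each later slab it takes a crossing that attains $X^\downarrow$ if $X^\downarrow\leq X+\varepsilon u$, and an optimal crossing otherwise. Up to $o(u)$, its excess is a sum of $k+3$ independent copies of $X$. After division by $u$, the limit therefore has mean $0$.

By concatenation and (I3), with probability at least $\theta^6$ there are two paths from $0$ through the first three slabs, each of excess at most $3u/\delta$, which end in $\{x_2\geq3W\}$ and in $\{x_2\leq-3W\}$. Choose $\alpha$ so that the greedy excess after three slabs is at least $-\alpha u$ with probability at least $1-\theta^6/2$. On the intersection of these events, take as a \emph{rival} the path that ends on the side opposite to the greedy path.

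Apply \eqref{eq:race} in each of the next $k$ slabs. With conditional probability at least $(c^2/2)^k$, the two endpoints stay at least $3W$ apart, the greedy excess increases in every slab, and the rival's excess decreases by at least $cu$ in every slab. Choose $k$ with $kc\geq3/\delta+\alpha+1$. The variable $X_{(k+3)t_*}$ never exceeds the greedy excess, and with probability bounded below it is smaller by at least $u$. Hence $\EE[\xi^{(k+3)}]<0$. This contradicts Proposition \ref{prop:product}.
\end{proof}

\section{Bounds on the Fourier levels}

\subsection{A sparse cover of the influential edges}
Put
\[
c_S=n^{d-1}\EE[fr_S],\qquad h_j=\sqrt{p(1-p)}\;n^{d-1}\partial_jf\geq0.
\]
If $Y$ does not depend on the edge $j$, then integration over this edge gives
\begin{equation}\label{eq:parts}
n^{d-1}\EE[fr_jY]=\EE[h_jY].
\end{equation}
The derivative $\partial_jf$ is bounded. As in \cite[Section 2]{MRS}, it vanishes unless $j$ lies on every geodesic of $\sigma_j^a(\omega)$. So, for $Y\geq0$ not depending on $j$,
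\begin{equation}\label{eq:infl}
\EE[h_jY]\leq Cn^{d-1}\EE[Y1_{j\in\gamma}].
\end{equation}
Average \eqref{eq:infl} over translations and apply Proposition \ref{prop:rare}. If $Y$ depends on at most $m$ edges, none of which is $j$, then
\begin{equation}\label{eq:Lq}
\EE[h_j]\leq C,\qquad\EE[h_jY^2]\leq C\|Y\|_q^2\quad\text{for }q\geq d(3+2\log m).
\end{equation}
From now on we identify edges with their midpoints.

\begin{proposition}\label{prop:cover}
For every $A>0$, all large $R$, and $n\geq R^2$, there are $\{0,1\}$-valued variables $\chi_j$ such that
\[
\EE[\chi_j]\leq\log^{-A}R,\qquad\EE[h_j(1-\chi_j)]\leq\log^{-A}R.
\]
Each $\chi_j$ depends only on edges that are within distance $C_0R$ of $j$ and whose first coordinate exceeds that of $j$ by an amount in $(0,R]$. Here $C_0=C_0(d,a,b)$.
\end{proposition}

\begin{proof}
Let $m=\lceil\log^{4A}R\rceil$ and $A'=(4d+2)A$. Let $E$ be the event that $\pi_R>\log^{A'}R$ for at least one of the two values of the edge $\{0,\ee_1\}$. Then $\PP(E)\leq C\log^{-A'}R$. For $j=\{z,z+\ee_i\}$, set $\chi_j=1$ if $E$ occurs as seen from some $y$ with $y_1=z_1$ and $|y-z|_1\leq m$. The first bound and the dependence property are clear.

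Suppose that $j\in\gamma$ and $\chi_j=0$. The corresponding visit to $z$ belongs to the excursion at $t=z_1$. Either this excursion has more than $m$ vertices, or $\omega^t\notin E$. By Proposition \ref{prop:osc} and Theorem \ref{thm:singular}, the expected number of such edges is at most $Cn(m^{-1/3}+m\log^{-A'}R)$. Now use \eqref{eq:infl} and translation invariance.
\end{proof}

\subsection{Bound on the lower sum $L_k$}

\begin{proof}[Proof of \eqref{eq:main}]
Fix $k$. An \emph{offset} is a difference of two midpoints; there are at most $(2n)^d$ offsets. For a set $U$ of offsets, let $\mathcal S(U)$ be the family of $k$-element sets $S$ of edges with $S-S\subseteq U$. Define
\[
\Phi(N)=\max_{|U|\leq N}\ n^{-d}\sum_{S\in\mathcal S(U)}c_S^2.
\]
For $N\geq(2n)^d$ we have $\Phi(N)=n^{d-2}(p(1-p))^k\Sigma_k(f)$. So it suffices to bound $\Phi$ uniformly in $n$.

Fix an edge $e$, and let $Y=\sum c_Sr_{S\setminus e}$, summed over $S\in\mathcal S(U)$ with $e\in S$. It depends on at most $|U|$ edges. By \eqref{eq:parts}, $\|Y\|_2^2=\EE[h_eY]$. Thus \eqref{eq:Lq} and (I4) give the preliminary bound
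\begin{equation}\label{eq:crude}
\sum_{S\in\mathcal S(U),\ e\in S}c_S^2\leq C_k(\log N)^{k-1}\qquad\text{if }|U|\leq N,\ N\geq2.
\end{equation}
We will find $N_0$, independent of $n$, such that
\begin{equation}\label{eq:rec}
\Phi(N^2)\leq\Phi(N)+\frac1{\log N}\qquad\text{for }N_0\leq N\leq(2n)^d.
\end{equation}
Summing \eqref{eq:rec} along $N=N_0^{2^i}$, and bounding $\Phi(N_0)$ by \eqref{eq:crude}, then finishes the proof.

\smallskip\noindent\emph{Removing the heavy offsets.}
Let $|U|\leq N^2$. Take $\chi_j$ from Proposition \ref{prop:cover} with $R=\lfloor N^{1/(4d)}\rfloor$, so that $R^2\leq n$, and put $\delta=\log^{-A}R$. We write $\Lambda$ for a factor $(\log N)^{C_k}$, which may change from line to line but whose exponent does not depend on $A$.

Call an offset $v$ \emph{heavy} if
\[
n^{-d}\sum_{S\in\mathcal S(U),\ v\in S-S}c_S^2>N^{-1/2}.
\]
By \eqref{eq:crude}, at most $\Lambda N^{1/2}$ offsets are heavy. Let $U'$ consist of these and of all offsets of length at most $C_0R$. Then $|U'|\leq N$ for large $N$. By translation invariance,
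\begin{equation}\label{eq:light}
\sum_{S\in\mathcal S(U),\ e,j\in S}c_S^2\leq kN^{-1/2}\qquad\text{whenever }j-e\notin U'.
\end{equation}
Call $(S,e,j)$ \emph{admissible} if $S\in\mathcal S(U)$, $e,j\in S$, and $j-e\notin U'$. Every set in $\mathcal S(U)\setminus\mathcal S(U')$ belongs to an admissible triple. Hence \eqref{eq:rec} follows if the sum of $c_S^2$ over admissible triples is at most $n^d/\log N$.

For an admissible triple, $\chi_j$ depends on neither $e$ nor $j$. Write $1=\chi_j+(1-\chi_j)$, and apply \eqref{eq:parts} at $e$ in the first term and at $j$ in the second:
\[
c_S=\EE[h_e\chi_jr_{S\setminus e}]+\EE[h_j(1-\chi_j)r_{S\setminus j}].
\]
Multiplying by $c_S$ and summing gives
\begin{equation}\label{eq:split}
\sum_{(S,e,j)}c_S^2=\sum_e\EE[h_eY_e]+\sum_j\EE[h_j(1-\chi_j)Y_j'],
\end{equation}
where $Y_e=\sum_{S,j}c_S\chi_jr_{S\setminus e}$ and $Y'_j=\sum_{S,e}c_Sr_{S\setminus j}$, with all sums restricted to admissible triples. Each of these variables depends on at most $N^3$ edges. So \eqref{eq:Lq} applies with an even integer $q$ of order $\log N$. By Cauchy--Schwarz, (I4), and \eqref{eq:crude},
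\begin{equation}\label{eq:uncovered}
\EE[h_j(1-\chi_j)Y'_j]\leq\delta^{1/2}\,\EE[h_j(Y_j')^2]^{1/2}\leq\Lambda\delta^{1/2}.
\end{equation}
Also $\EE[h_eY_e]\leq C\|Y_e\|_q$, and it remains to bound this norm.

\smallskip\noindent\emph{The martingale estimate.}
Split $Y_e$ into two sums, according to the half of $\mathbb Z_n$ that contains the first coordinate of $j$. For each sum, cut the torus in the middle of the other half, and order the edges by decreasing first coordinate, breaking ties arbitrarily. Then $\chi_j$ is determined by the edges that precede $j$. Split further according to the position $i$ of $j$ in $S\setminus e$. This expresses $Y_e$ as a sum of at most $2k$ variables of the form
\[
\tilde Y=\sum_{s_1<\dots<s_{k-1}}\tilde c(s_1,\dots,s_{k-1})\,\chi_{s_i}\,r_{s_1}\cdots r_{s_{k-1}},
\]
where each $\tilde c$ is the corresponding $c_S$ or $0$.

Grouped by $s_{k-1}$, this is a martingale transform of the bounded variables $r_s$. By (I5), its $L^q$ norm is at most $Cq$ times that of its vector of coefficients. Grouped by $s_{k-2}$, this vector is an $\ell^2$-valued martingale transform. Continue until $r_{s_i}$ has been removed. We obtain
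\[
\|\tilde Y\|_q^2\leq\Lambda\,\Big\|\sum_j\chi_jV_j\Big\|_{q/2},
\]
where $V_j$ is a sum of squares of polynomials of degree $i-1$, and $v_j=\EE[V_j]$ is the sum of $\tilde c^{\,2}$ over the tuples with $s_i=j$. By (I4), \eqref{eq:crude}, and \eqref{eq:light},
\[
\|V_j\|_q\leq\Lambda v_j,\qquad\sum_jv_j\leq\Lambda,\qquad\max_jv_j\leq kN^{-1/2}.
\]

Put $t=q/2$. In a sequence $j_1,\dots,j_t$, call an entry \emph{new} if it is farther than $2C_0R$ from all earlier entries. The variables $\chi_j$ at the new entries are independent. H\"older's inequality gives
\[
\EE\Big[\prod_{l=1}^t\chi_{j_l}V_{j_l}\Big]\leq\delta^{\#\text{new}/2}\prod_{l=1}^t\Lambda v_{j_l}.
\]
Given the earlier entries, at most $CtR^d\leq\Lambda N^{1/4}$ choices of $j_l$ are not new. Summing over $j_t,\dots,j_1$ in turn, we conclude that
\begin{equation}\label{eq:covered}
\|\tilde Y\|_q^2\leq\Lambda\big(\delta^{1/2}+N^{-1/4}\big).
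\end{equation}
By \eqref{eq:uncovered} and \eqref{eq:covered}, the sum \eqref{eq:split} is at most $n^d\Lambda(\delta^{1/4}+N^{-1/8})$. Since $\log R\geq c\log N$, we may choose $A$, and then $N_0$, so that this is at most $n^d/\log N$. This proves \eqref{eq:rec}.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $2dp<1$. The torus has at most $n^d(2d)^{n-1}$ self-avoiding paths with $n-1$ edges. By a union bound, for small $c>0$ each of them has at least $cn$ edges of weight $b$, with probability tending to $1$. The geodesic contains such a path. An edge $j$ of weight $b$ on a geodesic satisfies $\partial_jf\geq b-a$. Hence $\sum_j\EE[\partial_jf]\geq cn$, and Cauchy--Schwarz over the $dn^d$ edges gives $\Sigma_1(f)\geq cn^{2-d}$.
\end{proof}

\end{document}
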